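\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ol}{\overline}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\epa}{\langle\rangle}
\newcommand{\ovr}{\triangleright}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\lit}{lit}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\Ver}{Ver}
\DeclareMathOperator{\sg}{sg}
\newcommand{\Oo}{\mathcal{O}_1}
\newcommand{\Ozo}{\mathcal{O}_{01}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\UP}{\mathrm{UP}}
\newcommand{\TFNP}{\mathrm{TFNP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Last}{\texttt{LAST SAT}}
\newenvironment{prf}{\noindent\textbf{Proof:}\;}{\hfill$\square$\par\medskip}

\begin{document}
\pagestyle{headings}

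\title{Binary search is conditionally optimal for\\
SAT oracles that return unsatisfiable cores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the number of SAT solver calls which a deterministic
polynomial-time algorithm needs for computing a \emph{maximal autarky} of a
clause-set with $n$ variables. Binary search uses about $\log_2 n$ calls.
Kullmann and Marques-Silva conjectured a logarithmic lower bound for solvers
returning satisfying assignments, and we show that $(1-\ve)\log_2 n$ such calls
do not suffice, for any $\ve>0$, unless $\coNP \sse \NP/\poly$. Our main result
is the same bound for their \emph{extended} oracle, which on unsatisfiable
inputs also returns the variables of a resolution refutation. Here we assume
that no total NP search problem, used as an oracle, breaks all signature
schemes in quasi-polynomial time. The queries are unrestricted. Under the same
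assumptions the bounds hold for lean kernels, backbones and minimal correction
sets. Unconditionally, we show that from a non-empty lean clause-set the exact
set of axioms of some resolution refutation can be computed in polynomial time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Algorithms for analysing inconsistent constraint systems spend most of their
time in a SAT solver, and so one tries to call the solver rarely. A call yields
much more than one bit. For a satisfiable input we get an assignment, and for
an unsatisfiable input we get a \emph{core}, the part of the input used by the
refutation. The goal of this paper is to determine whether all this information
can save calls, compared with plain binary search.

Our starting point is the work of Kullmann and Marques-Silva \cite{KMS15} on
autarkies. An \emph{autarky} for a clause-set $F$ is a partial assignment which
satisfies each clause containing an assigned variable. Clause-sets without
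non-trivial autarkies are \emph{lean}. Applying a maximal autarky leaves the
largest lean subset of $F$, the \emph{lean kernel}. In \cite{KMS15} the standard
SAT oracle $\Oo$, which returns satisfying assignments, is compared with the
\emph{extended} oracle $\Ozo$ of \cite{Ku01}, which also returns the variables
of some resolution refutation. For $n$ variables, a maximal autarky is found
with about $\log_2 n$ calls of $\Oo$, or with about $2\sqrt n$ simpler calls of
$\Ozo$. That paper closes with the conjecture that $\Omega(\log n)$ calls of
$\Oo$ are needed. It also points out that $\Ozo$ lies outside the theory of
witness oracles, since a returned core can not be checked easily.

\paragraph{Algorithmic problems and results.}

All algorithms for which we prove lower bounds are deterministic and run in
polynomial time. They have full access to their input, and may ask arbitrary
queries. The central problem is the following.

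\Last: Given clause-sets $F_0,\dots,F_{m-1}$, find the largest $i$ such that
$F_i$ is satisfiable, together with a satisfying assignment for $F_i$, or report
that there is no such $i$.

For $m=2^k$ there are $2^k+1$ possible outcomes for the index, and binary search
makes $k+1$ calls. We call an algorithm making only $k$ calls a
\emph{shortcut}, where $m$ is polynomially bounded in the size of the $F_i$
(Definition \ref{def:shortcut}). We prove:
\begin{enumerate}
\item A shortcut using $\Oo$ implies $\coNP \sse \NP/\poly$
  (Theorem \ref{thm:witness}).
\item A shortcut using $\Ozo$ yields one total NP search problem, such that with
  any oracle solving it, every signature scheme can be forged in
  quasi-polynomial time (Theorem \ref{thm:main}).
\end{enumerate}
An algorithm for maximal autarkies with $(1-\ve)\log_2 n$ calls yields a
shortcut. So the first statement proves the conjecture of \cite{KMS15}, with the
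optimal factor $1$, unless the polynomial hierarchy collapses. The second
statement is our main result. It gives the same bound for the extended oracle,
under the hypothesis that no such search problem exists (Hypothesis (S),
Definition \ref{def:sig}).

Hypothesis (S) is not one of the classical assumptions. However, any assumption
excluding shortcuts for $\Ozo$ must imply both $\NP \ne \coNP$ and
$\UP \ne \NP$ (Example \ref{exp:needed}). Moreover, if the correctness proof of
a shortcut is constructive in polynomial time, in the sense of Definition
\ref{def:fault}, then the oracle for the search problem is not needed, and
ordinary signatures with quasi-polynomial security suffice.

\paragraph{General approach.}

For $\Oo$ one orders the runs of an algorithm by their sequences of
yes/no-answers. Correcting a wrong ``no'' moves a run upwards, and there are
only $2^k$ levels. With cores, two obstacles arise.

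First, we need oracle answers whose incorrectness has short proofs. Minimally
unsatisfiable cores are not suitable, since minimality is itself an
NP-condition. Leanness is a coNP-condition, but the variables of a lean
clause-set are in general not those of a single refutation. We show how to get
from any non-empty lean clause-set to the axioms of a single refutation in
polynomial time (Theorem \ref{thm:core}), although that refutation may be
exponentially large.

Second, a wrong core can be corrected many times while its answer remains
``no'', and these corrections can transmit a whole satisfying assignment to the
algorithm. We prevent this by using clause-sets whose satisfying assignments are
signed messages. Each correction is triggered by a fresh message, and removes
just one clause from a core. As long as the algorithm stays on a low level, it
learns too little about any single message to reproduce it. So it must
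eventually sign a new one.

\paragraph{Related literature.}

The duality between autarkies and resolution is due to Kullmann \cite{Ku00}, and
SAT-based algorithms for maximal autarkies are compared in \cite{MIMML14}.
Counting NP-queries for functions goes back to Krentel \cite{Kr88}. For witness
oracles and maximal solutions see \cite{BKT93,CT95,JM16}. The proof of Theorem
\ref{thm:witness} is an adaptation of Kadin's easy/hard argument \cite{Ka88},
which has been extended to growing numbers of queries and to optimisation
problems (see \cite{Wa90,Ch01}); we claim no new method there. These works do
not cover oracles returning cores.

Feeding solutions one at a time to a procedure which must react to each of them
is the pattern of the counterexample arguments of Kraj\'{\i}\v{c}ek, Pudl\'ak and
Takeuti \cite{KPT91}; see \cite{JT26} for recent hierarchies of that kind.
Angluin and Kharitonov \cite{AK95} used signatures to make a type of query
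useless, in learning theory. Leaking a few bits from each of many fresh
witnesses is the setting of continual leakage resilience \cite{DHLW10}. Total NP
search problems were introduced in \cite{MP91}, and their relation to one-way
functions is studied in \cite{HNY17,HKKS20}.

\paragraph{Applications.}

Under the same assumptions, the lower bounds apply to lean kernels, backbones
and minimal correction sets, and thus also to core-guided algorithms for partial
MaxSAT. Under a subexponential form of (S), lexicographic optimisation over $k$
variables needs exactly $k+1$ calls of $\Ozo$, for $k$ subpolynomial in the
input size (Corollary \ref{cor:lex}).

\paragraph{Overview.}

Section \ref{sec:prelim} fixes notation and states Hypothesis (S). Section
\ref{sec:oracles} introduces oracles and shortcuts, and treats $\Oo$. Section
\ref{sec:cores} computes cores from lean clause-sets, and derives a total search
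problem from an algorithm using $\Ozo$. Section \ref{sec:lower} presents the
forging algorithm and the main theorem. Open problems are collected in Section
\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelim}

A clause is a finite set of literals containing no complementary pair
$x,\ol x$, and a clause-set is a finite set of clauses. We write $\bot$ for the
empty clause, $\top$ for the empty clause-set, $\var(F)$ for the variables of
$F$, and $\lit(F)$ for these variables together with their complements. The
\emph{size} of $F$ is its length in a standard binary encoding.

For a partial assignment $\vp$, the clause-set $\vp * F$ arises by deleting the
satisfied clauses and the falsified literals. We say that $\vp$ \emph{satisfies}
$F$ if $\vp * F=\top$. The empty assignment is $\epa$. The assignment
$\vp \ovr \psi$ agrees with $\vp$ on $\var(\vp)$, and with $\psi$ on the other
variables of $\psi$; this operation is associative. For a set $V$ of variables,
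$F[V]$ arises by deleting all literals with variables outside of $V$, and then
deleting $\bot$.

A partial assignment $\vp$ is an \emph{autarky} for $F$ if it satisfies every
$C \in F$ with $\var(C) \cap \var(\vp) \ne \emptyset$. We always assume
$\var(\vp) \sse \var(F)$. The basic property is:
\begin{equation}\label{eq:comp}
  \parbox{0.85\textwidth}{If $\vp$ is an autarky for $F$, and $\psi$ satisfies
  the clauses of $F$ not satisfied by $\vp$, then $\vp \ovr \psi$ satisfies $F$.}
\end{equation}
With $\vp,\psi$ also $\vp \ovr \psi$ is an autarky, and so all inclusion-maximal
autarkies assign the same variables. $F$ is \emph{lean} if $\epa$ is its only
autarky. A lean $F \ne \top$ is unsatisfiable, minimally unsatisfiable
clause-sets are lean, and if $F$ is lean, then so is $F[V]$.

A \emph{derivation} from $F$ is a resolution tree whose leaves, the
\emph{axioms}, are labelled with clauses of $F$. The two parent clauses of a
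step clash in exactly one literal, there is no weakening, and regularity is not
required. A \emph{refutation} is a derivation of $\bot$.

An NP search problem $Q$ is given by a polynomial-time relation between
instances and solutions of polynomially bounded length. It is \emph{total},
written $Q \in \TFNP$, if every instance has a solution. A \emph{solver} for $Q$
is an arbitrary map $f$ assigning to each instance one of its solutions.

\begin{definition}\label{def:sig}
A \textbf{signature scheme} consists of a polynomial-time predicate $\Ver$, a
polynomial $p$, and for each $\lambda \in \mathbb{N}$ a probability distribution
on pairs $(K,\sg)$. Here $K \in \set{0,1}^{p(\lambda)}$ is the public key, and
$\sg: \set{0,1}^{2\lambda} \to \set{0,1}^{p(\lambda)}$ fulfils
$\Ver(K,z,\sg(z))=1$ for all messages $z$. An algorithm with input
$1^\lambda,K$ and oracle $\sg$ \textbf{forges} if it returns a pair $(z,\sigma)$
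of these lengths with $\Ver(K,z,\sigma)=1$, without having requested $\sg(z)$.

A problem $Q \in \TFNP$ \textbf{breaks signatures} in a given time, if for every
solver $f$ for $Q$ and every signature scheme, some probabilistic algorithm with
additional oracle $f$ forges in that time, with probability tending to $1$ for
$\lambda \to \infty$.

\textbf{Hypothesis (S)} says that no $Q \in \TFNP$ breaks signatures in time
$\lambda^{O(\log \lambda)}$.
\end{definition}

The notion of forging is that of \cite{GMR88}. We do not require efficient key
generation or signing, which only weakens (S). Signatures can be built from any
one-way function by black-box reductions \cite{NY89,Ro90}. So a failure of (S)
would base the hardness of one fixed total search problem on arbitrary
sufficiently strong one-way functions. We know of no such reduction; see
\cite{HKKS20} for partial impossibility results, and Example \ref{exp:ideal} for
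further evidence. These remarks are not used in the proofs.

\section{Oracles}
\label{sec:oracles}

\begin{definition}[\cite{KMS15}]\label{def:oracles}
The \textbf{admissible answers} of the extended oracle $\Ozo$ to a query $G$ are
as follows.
\begin{enumerate}
\item For satisfiable $G$: all $(1,\psi)$, where $\psi$ satisfies $G$ and
  $\var(\psi) \sse \var(G)$.
\item For unsatisfiable $G$: all $(0,\var(G'))$, where $G' \sse G$ is exactly
  the set of axioms of some refutation.
\end{enumerate}
The oracle $\Oo$ answers just $0$ in the second case.
\end{definition}

An algorithm has to be correct, and has to keep its bounds on time and calls,
for every oracle giving admissible answers.

\begin{definition}\label{def:shortcut}
A \textbf{shortcut} is a deterministic polynomial-time algorithm $\A$ with the
following property, for some positive integer function $k(s) = O(\log s)$
computable in time polynomial in $s$. On every input
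$X = (1^s,F_0,\dots,F_{m-1})$, where $m = 2^{k(s)}$ and all $F_i$ have size at
most $s$, it solves \Last{} with at most $k = k(s)$ oracle calls.
\end{definition}

We will run shortcuts also on wrong answers, and so we normalise them. We add a
clock and a call counter, and let $\A$ report ``none'' if a bound would be
exceeded. Repeated queries and the query $\top$ are answered internally, and
missing calls are filled up with a dummy query whose answer is ignored. Thus for
\emph{arbitrary} answers, $\A$ makes exactly $k$ calls, never asks $\top$, and
stops within $N$ steps, where $N$ is polynomial in $s$. In particular every
query has at most $N$ clauses. The output is correct whenever each single answer
is admissible. The \textbf{level} of a sequence of answers with first components
$b_1,\dots,b_k \in \set{0,1}$ is
\[
  \sum_{j=1}^k b_j 2^{k-j} \in \set{0,\dots,m-1}.
\]

The \emph{backbone} of a satisfiable clause-set is the set of literals it
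implies. Given satisfiable hard clauses and further soft clauses, a
\emph{minimal correction set} is a minimal set of soft clauses whose removal
makes the whole satisfiable.

\begin{lemma}\label{lem:red}
Consider $0<\ve<1$ and one of the oracles $\Oo,\Ozo$. Assume that a
deterministic polynomial-time algorithm computes maximal autarkies, lean
kernels, backbones or minimal correction sets, using at most $(1-\ve)\log_2 n$
calls whenever the number $n$ of variables is large enough. Then there is a
shortcut using that oracle.
\end{lemma}
\begin{prf}
Inputs with boundedly many variables are solved without calls. Make
$F_0,\dots,F_{m-1}$ variable-disjoint, with union $F$. Then $F_i$ is satisfiable
iff a given maximal autarky for $F$ satisfies it, and this holds iff no clause
of $F_i$ is in the lean kernel of $F$. For the other two problems take new
variables $u_i$, and let $F'$ consist of the clauses $C \cup \set{\ol{u_i}}$ for
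all $i$ and $C \in F_i$. Then $F_i$ is unsatisfiable iff $\ol{u_i}$ is in the
backbone of $F'$. With hard clauses $F'$ and soft clauses $\set{u_i}$, the only
minimal correction set consists of the $\set{u_i}$ with $F_i$ unsatisfiable.

So one instance with at most $2^k(s+1)$ variables tells us which $F_i$ are
satisfiable, and one further call yields the required assignment. Choose
$k(s) := d \lceil \log_2(2s+2) \rceil$ for an integer $d \ge 1/\ve$. The number
of calls is at most
$(1-\ve)(k+\log_2(s+1))+1 \le k - \ve k + \log_2(2s+2) \le k$.
\end{prf}

In \cite{KMS15} the possibility is raised that even $\log_2 n$ calls are always
needed. That is slightly too strong:

\begin{lemma}\label{lem:upper}
For each fixed $c \in \mathbb{N}$, a maximal autarky for a clause-set with
$n \ge 1$ variables can be computed in polynomial time with at most
$\max(0,\log_2 n - c)$ calls of $\Oo$.
\end{lemma}
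\begin{prf}
Let $d := 2^{c+1}$. For $n<d$ use exhaustive search. Otherwise find by binary
search the largest $j \in \set{0,\dots,\lfloor n/d \rfloor}$ such that some
autarky assigns at least $jd$ variables, together with such an autarky $\vp$.
These are NP-queries, and at most $\log_2(n/d)+1 = \log_2 n - c$ of them are
needed. A maximal autarky extending $\vp$ assigns fewer than $d$ further
variables, and so it is found by trying $n^{O(d)}$ extensions.
\end{prf}

\begin{theorem}\label{thm:witness}
If there is a shortcut using $\Oo$, then $\coNP \sse \NP/\poly$.
\end{theorem}
\begin{prf}
Fix $s$, and consider only lists of clause-sets of size at most $s$. In a
\emph{tentative run} on input $X$, all answers $(1,\psi)$ are admissible, while
the answers $0$ are not checked. Let $\rho(X)$ be the highest level of a
tentative run. A tentative run of level $\rho(X)$ has only admissible answers,
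since correcting a wrong $0$ and continuing with answers $0$ would raise the
level.

For a list $H$ of $h \le m$ clause-sets, let $r(H)$ be the maximum of $\rho(X)$
over all inputs $X$ ending with $H$. Thus $r(G,H) \le r(H)$. Start with the empty
list $H$, and as long as some unsatisfiable $G$ has $r(G,H) < r(H)$, put $G$ in
front of $H$. We always have $0 \le r(H) \le m-1-h$, and so the process stops
with $h \le m-1$.

Now $G$ is unsatisfiable iff there are an input $X$ ending with $G,H$ and a
tentative run on $X$ of level $r(H)$, whose output does not name the position of
$G$. Indeed, a tentative run of level $r(H) \ge \rho(X)$ has the correct output.
Since all members of $H$ are unsatisfiable, this output names the position of
$G$ iff $G$ is satisfiable. And for unsatisfiable $G$ such a run exists, because
$r(G,H)=r(H)$. So we have an NP-test for unsatisfiability, with advice $H,r(H)$
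of polynomial length.
\end{prf}

This proof does not extend to $\Ozo$, where one call can settle many independent
questions. The following example also shows what any assumption has to imply.

\begin{example}\label{exp:needed}
If $\NP = \coNP$, then one call of $\Oo$ solves \Last: ask for the result
together with certificates of unsatisfiability for the later $F_i$.

Next consider variable-disjoint $G_{j,e}$ for $1 \le j \le M$ and
$e \in \set{0,1}$, where for each $j$ at least one of $G_{j,0},G_{j,1}$ is
unsatisfiable. With new variables, ask $\Ozo$ about the unsatisfiable clause-set
consisting of
\[
  \set{a_1,\dots,a_M}, \qquad \set{\ol{a_j},b_{j,e}}, \qquad
  C \cup \set{\ol{b_{j,e}}} \ \text{ for } C \in G_{j,e},
\]
obtaining $(0,V)$. For each $j$ some $b_{j,e}$ is in $V$. Otherwise the axioms
would be satisfied by setting $a_j$ to $1$, and all other new variables to $0$.
If $G_{j,e}$ is satisfiable, then some autarky sets $b_{j,e}$ to $1$. No
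refutation uses a clause touched by an autarky (\cite[Lemma 3.13]{Ku00}), whence
$b_{j,e} \notin V$. So $V$ names an unsatisfiable member of every pair.

If $\UP = \NP$, then each satisfiable $F_i$ has a unique certificate. Use one
pair for each $i$ and each bit position, expressing ``there is a certificate
with this bit equal to $e$''. We get one candidate certificate for each $F_i$,
and checking it decides $F_i$. So two calls of $\Ozo$ solve \Last{} in this
case.
\end{example}

\section{From lean clause-sets to cores}
\label{sec:cores}

We want to obtain an admissible answer from any non-empty lean subset of a
query. Returning all its variables does not work, even if it is connected:

\begin{example}\label{exp:notall}
Let $F$ consist of the six unit clauses over the variables $a,b,c$, together
with $\set{a,b}$ and $\set{a,c}$. Then $F$ is lean. In a derivation, negative
unit clauses and binary clauses occur only as axioms. So a refutation has at
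most two steps, and involves at most two variables.
\end{example}

\begin{lemma}\label{lem:units}
If $F$ is lean, then $\set{x}$ is derivable from $F$ for every $x \in \lit(F)$.
\end{lemma}
\begin{prf}
Let $W$ be the set of $v \in \var(F)$ for which both $\set{v}$ and $\set{\ol v}$
are derivable, and assume $U := \var(F) \sm W \ne \emptyset$. Every clause of
$F[U]$ is derivable from $F$, by resolving away the literals over $W$. Being lean
and non-empty, $F[U]$ contains a minimally unsatisfiable $G$. Since
$\bot \notin G$, there is $v \in \var(G)$.

Consider $x \in \set{v,\ol v}$. As $G$ has no pure literal,
$G' := \set{C \in G : \ol x \notin C}$ is a proper subset of $G$, and thus
satisfiable. Deleting $x$ from the clauses of $G'$ yields
$\langle x \to 0 \rangle * G$, which has a refutation. Putting $x$ back gives a
derivation from $G'$ of $\set{x}$ or of $\bot$, and the latter is impossible. So
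$v \in W$, a contradiction.
\end{prf}

Let $D(F)$ be the digraph on $\lit(F)$ with an arc $x \to \ol y$ whenever $x,y$
are different literals of one clause of $F$. With $x \to \ol y$ also
$y \to \ol x$ is an arc. So for a strong component $L$, also the set $\ol L$ of
complements is a strong component, and we have $L = \ol L$ or
$L \cap \ol L = \emptyset$.

\begin{lemma}\label{lem:strong}
Consider a lean $H$ with $\bot \notin H$, such that $D(H)$ is strongly connected
and some $C_0 \in H$ has at least three literals. Then some refutation has
exactly $H$ as its set of axioms.
\end{lemma}
\begin{prf}
For $x \in C \in H$, we can resolve $C$ in turn with given derivations of
$\set{\ol y}$ for $y \in C \sm \set{x}$. This \emph{extension step} yields a
derivation of $\set{x}$ which uses $C$ and contains all the given derivations.
Where no particular derivation of $\set{\ol y}$ is prescribed, Lemma
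\ref{lem:units} supplies one.

Call $A \sse H$ \emph{covered} if some unit clause has a derivation from $H$
using all clauses of $A$. Along an arc $x \to \ol y$, the extension step turns a
derivation of $\set{\ol y}$ into a derivation of $\set{x}$ containing it. So, by
strong connectivity, for covered $A$ \emph{every} unit clause over $\var(H)$ has
a derivation using all of $A$.

Each $\set{C}$ for $C \in H$ is covered, by one extension step. If $A_1,A_2$ are
covered, take different $x,y_1,y_2 \in C_0$. Derive $\set{\ol{y_1}}$ using all
of $A_1$ and $\set{\ol{y_2}}$ using all of $A_2$, and extend via $C_0$ to
$\set{x}$. Thus $A_1 \cup A_2$ is covered, and hence $H$ is covered. A final
step with the complementary unit clause gives the refutation.
\end{prf}

\begin{definition}\label{def:core}
For $F \ne \top$ the set $\core(F) \sse F$ is computed as follows, with all
choices made in a fixed order. If a step can not be carried out, return $F$.
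\begin{enumerate}
\item If $\bot \in F$, return $\set{\bot}$.
\item Choose a strong component $L$ of $D(F)$ without outgoing arcs.
\item If $L = \ol L$, let $H := \set{C \in F : C \cap L \ne \emptyset}$.
  \begin{enumerate}
  \item If $H$ has a clause with at least three literals, return $H$.
  \item Otherwise close $H$ under resolution, storing for each clause the axioms
    of its first derivation, and return the set stored for $\bot$.
  \end{enumerate}
\item If $L \cap \ol L = \emptyset$, let $\vp$ set exactly the literals of $L$
  to $1$.
  \begin{enumerate}
  \item Define sets $A(x)$ for all $x \in L$ by unit propagation: if $A(x)$ is
    not yet defined, $x \in C \in F$, and $A(\ol y)$ is defined for all
    $y \in C \sm \set{x}$, then let $A(x)$ be the union of $\set{C}$ and these
    $A(\ol y)$.
  \item For each $E \in \core(\vp * F)$ choose $C_E \in F$ with
    $\vp * \set{C_E} = \set{E}$. Return the union of all $\set{C_E}$ and all
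    $A(\ol y)$ for $y \in C_E \sm E$.
  \end{enumerate}
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:core}
The map $\core$ is computable in polynomial time. If $F \ne \top$ is lean, then
$\core(F)$ is exactly the set of axioms of some refutation.
\end{theorem}
\begin{prf}
There is at most one recursive call, and it has fewer variables. The closure in
Step 3b has quadratically many clauses. So the time is polynomial. For lean $F$
we use induction on the number of variables, where Step 1 is clear. Since $L$
has no outgoing arcs, we have
\begin{equation}\label{eq:sink}
  C \in F,\ \ x \in C \cap L,\ \ y \in C \sm \set{x}
  \quad\Longrightarrow\quad \ol y \in L .
\end{equation}

Assume $L = \ol L$. By \eqref{eq:sink} the clauses of $H$ are contained in $L$,
while the other clauses have no variable of $L$. So $H = F[\var(L)]$ is lean and
non-empty, and $D(H)$ is the component $L$. Step 3a is correct by Lemma
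\ref{lem:strong}, and Step 3b succeeds since $H$ is unsatisfiable.

Assume $L \cap \ol L = \emptyset$. Each defined $A(x)$ is exactly the set of
axioms of a derivation of $\set{x}$. Let $L'$ be the set of $x \in L$ for which
$A(x)$ stays undefined. By \eqref{eq:sink}, a clause containing some $x \in L'$
also contains some $y$ with $\ol y \in L'$. So setting the literals of $L'$ to
$0$ is an autarky, and therefore $L' = \emptyset$.

Again by \eqref{eq:sink}, the clauses satisfied by $\vp$ have only variables of
$L$. Thus $(\vp * F) \sm \set{\bot} = F[\var(F) \sm \var(L)]$, and $\vp * F$ is
lean. It is not $\top$, since $F$ is unsatisfiable. By induction there is a
refutation with exactly the axioms $\core(\vp * F)$. Replace each leaf $E$ by
its derivation from $C_E$ and the unit clauses $\set{\ol y}$ for
$y \in C_E \sm E$, where $\set{\ol y}$ is derived with axioms $A(\ol y)$. The
resulting refutation has exactly the axioms returned.
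\end{prf}

So one computation of a lean kernel yields an admissible answer to an
unsatisfiable query.

\subsection{Locating a wrong answer}
\label{sec:fault}

If a correct algorithm gives a wrong result, then some oracle answer was wrong.
Theorem \ref{thm:core} turns this into an NP search problem.

\begin{definition}\label{def:fault}
Consider a shortcut $\A$ using $\Ozo$, and a polynomial-time map $\kappa$ from
clause-sets to sets of variables. A \textbf{transcript} $\tau$ for input $X$ is a
sequence of $k$ entries. The $j$-th entry is either an admissible answer
$(1,\psi)$ to the $j$-th query $G_j$, or it is $(0,S)$ with
$\top \ne S \sse G_j$. Here $G_j$ is determined by running $\A$ on the earlier
entries, where $(0,S)$ is passed to $\A$ as $(0,\kappa(S))$. We say that $\tau$
\textbf{reaches} $i$ if the resulting output is a pair $(i',\vp')$ with
$i' \ge i$ and $\vp'$ satisfying $F_{i'}$.

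The \textbf{fault problem} $Q(\A,\kappa)$ is as follows.
\begin{itemize}
\item An instance is $(X,\tau,i,\vp)$, where $\vp$ satisfies $F_i$, and $\tau$
  is a transcript for $X$ which does not reach $i$.
\item A solution is $(j,\theta)$, where the $j$-th entry of $\tau$ is $(0,S)$,
  and $\theta \ne \epa$ is an autarky for $S$.
\end{itemize}
All other strings have the empty string as solution. We call $\A$
\textbf{constructive} if for some $\kappa$ the problem $Q(\A,\kappa)$ is total
and has a polynomial-time solver.
\end{definition}

\begin{lemma}\label{lem:total}
For $\kappa_0(S) := \var(\core(S))$ we have $Q(\A,\kappa_0) \in \TFNP$.
\end{lemma}
\begin{prf}
Instances and solutions are recognisable in polynomial time. If an instance had
no solution, then all sets $S$ in $\tau$ would be lean. By Theorem
\ref{thm:core} all answers passed to $\A$ would be admissible, and the output
would be correct. Since $F_i$ is satisfiable, $\tau$ would reach $i$.
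\end{prf}

\begin{example}\label{exp:bs}
Definition \ref{def:fault} makes sense also for binary search, with its $k+1$
calls, and this algorithm is constructive. If it does not reach $i$, then for
some $t \le i$ the query ``one of $F_t,\dots,F_{m-1}$ is satisfiable'' has an
entry $(0,S)$. From $\vp$ we get a satisfying assignment for that query, and its
restriction to $\var(S)$ is a non-trivial autarky for $S$. In general, by the
witnessing theorem of Buss \cite{Bu86}, an algorithm is constructive if the
theory $S^1_2$ proves the totality of its fault problem.
\end{example}

\section{The lower bound}
\label{sec:lower}

Fix a shortcut $\A$ using $\Ozo$, a map $\kappa$ for which $Q(\A,\kappa)$ is
total, a solver $f$ for this problem, and a signature scheme. We read a message
as a pair $(i,r)$ of two $\lambda$-bit numbers, the \emph{index} $i$ and the
\emph{nonce} $r$.

For a public key $K$, translate a circuit for $\Ver(K,(i,r),\sigma)$, with inputs
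$i,r,\sigma$, into a clause-set in the standard way. Let $F_i$ result by fixing
the index to $i$. These clause-sets have size at most $s = s(\lambda)$ for a
polynomial $s$. A valid signature of a message with index $i$ yields a satisfying
assignment for $F_i$ in polynomial time. Conversely, a satisfying assignment for
$F_i$ yields such a message with a valid signature. Let $k := k(s)$, assume that
$\lambda$ is large enough for $k \le \lambda$, and let
$X := (1^s,F_0,\dots,F_{2^k-1})$.

The forger plays the role of the oracle for $\A$. It declares every query
unsatisfiable, until $f$ has supplied enough autarkies to satisfy it. Its
\emph{state} consists of $k$ \emph{records} $(S_j,\theta_j)$, each a clause-set
and a partial assignment. A record with $S_j \ne \top$ is \emph{open}, and shows
the entry $(0,S_j)$. A record with $S_j = \top$ is \emph{closed}, and shows the
entry $(1,\theta_j)$. So the assignment of an open record is seen neither by
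$\A$ nor by $f$. To \emph{refill from $j$} means the following: for
$j' = j,\dots,k$ in turn, compute the query $G_{j'}$ from the entries shown by
the earlier records, and set record $j'$ to $(G_{j'},\epa)$.

\begin{definition}\label{def:forger}
For input $1^\lambda,K$ the algorithm $\B$, using the oracles $\sg$ and $f$,
works as follows:
\begin{enumerate}
\item Construct $X$, and refill from $1$.
\item Repeat the following round:
  \begin{enumerate}
  \item Let $\tau$ be the sequence of entries shown, and let $i$ be its level.
  \item If $\tau$ reaches $i$, then stop, and return the message and signature
    given by the output of $\A$.
  \item Draw a uniformly random nonce $r$, request $\sg(i,r)$, and obtain from it
    a satisfying assignment $\vp$ for $F_i$.
  \item Let $(j,\theta) := f(X,\tau,i,\vp)$, and let $C$ be the first clause of
    $S_j$ satisfied by $\theta$.
  \item Let $S_j := S_j \sm \set{C}$ and $\theta_j := \theta_j \ovr \theta$, and
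    refill from $j+1$.
  \end{enumerate}
\end{enumerate}
We say that such a round \textbf{acts at} position $j$.
\end{definition}

It is essential that only one clause is removed, even if $\theta$ satisfies
many.

\begin{lemma}\label{lem:run}
In every round, $\tau$ is a transcript for $X$. The algorithm $\B$ stops after
at most $(N+1)^k$ rounds, and returns a message with a valid signature.
\end{lemma}
\begin{prf}
We show the following invariant for all $j$. We have $S_j \sse G_j$ and
$\var(\theta_j) \sse \var(G_j)$, and if $\alpha$ satisfies $S_j$, then
$\theta_j \ovr \alpha$ satisfies $G_j$. For a closed record we can take
$\alpha = \epa$, and so the invariant implies that $\tau$ is a transcript. Then
$f$ is applied to a proper instance. Thus record $j$ is open, and $\theta$ is a
non-trivial autarky for $S_j$, whence $C$ exists.

The invariant holds for refilled records. A round acting at $j$ changes neither
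the earlier records nor $G_1,\dots,G_j$. If $\alpha$ satisfies
$S_j \sm \set{C}$, then $\theta \ovr \alpha$ satisfies $S_j$ by \eqref{eq:comp},
and so $(\theta_j \ovr \theta) \ovr \alpha$ satisfies $G_j$. Hence the invariant
is preserved.

The \emph{profile} $(|S_1|,\dots,|S_k|) \in \set{0,\dots,N}^k$ decreases
lexicographically in every completed round, which bounds the number of rounds.
The only way to stop is Step 2b, and there the output of $\A$ is a satisfying
assignment for some $F_{i'}$.
\end{prf}

It remains to see that the returned message is new.

\begin{lemma}\label{lem:fresh}
For every pair $(K,\sg)$ of the scheme, the probability that $\B$ returns a
message whose signature it has requested is at most $kN(N+1)^k\, 2^{-\lambda}$.
\end{lemma}
\begin{prf}
No profile occurs twice. So we may draw in advance independent nonces $r_a$ for
all $a \in \set{0,\dots,N}^k$, and use $r_a$ in the round with profile $a$. Given
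these nonces, the run of $\B$ is determined. Call the run \emph{bad for $a$} if a
signature is requested in a round with profile $a$, and the message of this
request is the one finally returned. Fix $a$ and all nonces except $r_a$. It
suffices to show that at most $kN$ values of $r_a$ make the run bad for $a$.

Whether a request is made at profile $a$ does not depend on $r_a$, and we may
assume that it is. Also the state $\Sigma$ at that moment and its level $i$ do
not depend on $r_a$. Consider a run which is bad for $a$. It returns a message
with index $i$, and so by Step 2b its final level is at most $i$.

Let $j$ be the smallest position at which the run acts, counting from the round
with profile $a$ onwards. Consider the first of these rounds which acts at $j$,
and let $C$ be the clause it removes. Until then the records $1,\dots,j$ are
those of $\Sigma$. In particular record $j$ is open in $\Sigma$, and $C$ is one
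of its clauses there. So there are at most $kN$ possibilities for the pair
$(j,C)$.

Record $j$ is never closed afterwards. For since the run no longer acts at
smaller positions, it would stay closed, and the records $1,\dots,j-1$ would stay
as in $\Sigma$. The final level would then exceed $i$.

We claim that $(j,C)$ determines the returned message. Directly after the removal
of $C$, the records before $j$ are as in $\Sigma$, the set $S_j$ is that of
$\Sigma$ without $C$, and the later records have been refilled from the entries
shown. Since record $j$ is open, the whole state except for $\theta_j$ is
determined by $\Sigma$, $j$ and $C$. All later rounds have profiles smaller than
$a$, and so they use fixed nonces. They never show $\theta_j$, and use it only
for updating $\theta_j$ itself. Recall that $f$ and $\sg$ are fixed maps. By
induction on the rounds, two bad runs with the same pair $(j,C)$ therefore agree
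from here on in everything but $\theta_j$, and return the same message.

In a bad run this message is $(i,r_a)$. So each pair $(j,C)$ belongs to at most
one bad value of $r_a$.
\end{prf}

\begin{theorem}\label{thm:main}
Let $\A$ be a shortcut using $\Ozo$. Then $Q(\A,\kappa_0) \in \TFNP$ breaks
signatures in time $\lambda^{O(\log \lambda)}$, and so Hypothesis (S) fails. If
$\A$ is constructive, then every signature scheme can be forged in this time,
with probability tending to $1$, using no oracle other than $\sg$.
\end{theorem}
\begin{prf}
By Lemma \ref{lem:total} the problem is total. For any solver and any scheme we
have $N = \lambda^{O(1)}$ and $k = O(\log \lambda)$. A round takes polynomial
time, and so by Lemma \ref{lem:run} the algorithm $\B$ returns a validly signed
message in time $\lambda^{O(\log \lambda)}$. By Lemma \ref{lem:fresh} it forges
with probability at least $1 - \lambda^{O(\log \lambda)} 2^{-\lambda}$. For
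constructive $\A$, use its map $\kappa$ and its polynomial-time solver.
\end{prf}

Together with Lemma \ref{lem:red} and Theorem \ref{thm:witness} we obtain:

\begin{corollary}\label{cor:main}
Consider $0<\ve<1$. No deterministic polynomial-time algorithm computes maximal
autarkies, lean kernels, backbones or minimal correction sets with at most
$(1-\ve)\log_2 n$ calls for all sufficiently large numbers $n$ of variables,
\begin{enumerate}
\item using $\Oo$, if $\coNP \not\sse \NP/\poly$;
\item using $\Ozo$, if Hypothesis (S) holds.
\end{enumerate}
\end{corollary}

The argument also applies to more than logarithmically many calls.
\emph{Lexicographic optimisation} has as input a clause-set $F$ and $k$
distinguished variables. It is the problem \Last{} for the list of the $F_i$,
where $F_i$ results from $F$ by assigning the binary digits of $i$ to these
variables. This is a special case of weighted partial MaxSAT, and $k+1$ calls
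of $\Oo$ suffice.

\begin{corollary}\label{cor:lex}
Assume that no $Q \in \TFNP$ breaks signatures in time $2^{\lambda^{o(1)}}$. Let
$k(s) = s^{o(1)}$ be positive and computable in time polynomial in $s$. Then no
deterministic algorithm, running in time polynomial in $s$, solves lexicographic
optimisation for size at most $s$ and $k(s)$ distinguished variables with $k(s)$
calls of $\Ozo$, for all $s$.
\end{corollary}
\begin{prf}
Represent the list in $X$ by $F$ and the distinguished variables. For $\B$, let
$F$ be the translation of $\Ver$ with the leading $\lambda-k$ bits of the index
fixed to $0$. Lemmas \ref{lem:total}, \ref{lem:run} and \ref{lem:fresh} hold with
the same proofs, since they need only that $F_i$ is computable from $X$ and $i$
in polynomial time. Now $N = \lambda^{O(1)}$ and $k = \lambda^{o(1)}$. So $\B$
runs in time $2^{\lambda^{o(1)}}$, and fails with probability at most
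$2^{\lambda^{o(1)} - \lambda}$.
\end{prf}

Finally, the analogue of (S) is true if verification is a black box:

\begin{example}\label{exp:ideal}
Let $\sg: \set{0,1}^{2\lambda} \to \set{0,1}^{\lambda}$ be uniformly random, and
let verification be a membership test for the graph $B$ of $\sg$. Consider an NP
search problem whose verifier may use this test, and which is total for every
set in place of $B$. Define a solver as follows. Start with $P := \emptyset$, take
the first solution relative to $P$, and run its verification. If this asks for a
pair in $B \sm P$, add the pair to $P$ and restart. Otherwise return the
solution, which is then also valid for $B$.

Simulate a forger with running time $T \ge \lambda$, including the solver,
counting only the membership tests. Until a valid pair with a not yet requested
message is tested, each call of the solver restarts at most $T$ times. So there
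are only $T^{O(1)}$ tests up to that point, each of them a guess of a random
$\lambda$-bit string. The probability of forging is at most
$T^{O(1)} 2^{-\lambda}$.
\end{example}

\section{Conclusion and outlook}
\label{sec:concl}

We studied how many solver calls a deterministic polynomial-time algorithm needs
when its queries are unrestricted. For maximal autarkies the results are as
follows, for all fixed $c$ and $\ve>0$:
\begin{itemize}
\item $\log_2 n - c$ calls of $\Oo$ suffice for large $n$.
\item $(1-\ve)\log_2 n$ calls of $\Oo$ do not suffice, unless
  $\coNP \sse \NP/\poly$.
\item $(1-\ve)\log_2 n$ calls of $\Ozo$ do not suffice, unless Hypothesis (S)
  fails.
\end{itemize}
For \Last{} on lists of polynomial length $2^k$, under the same assumptions, not
even one of the $k+1$ calls of binary search can be saved.

\begin{question}
The bound for $\Ozo$ rests on (S), while Example \ref{exp:needed} shows that
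$\NP \ne \coNP$ and $\UP \ne \NP$ are necessary. Is there a natural worst-case
statement which is equivalent to the non-existence of shortcuts?
\end{question}

\begin{question}
Lower bounds for kernelisation have recently been moved from the assumption
$\coNP \not\sse \NP/\poly$ to $\NP \ne \coNP$ (\cite{Kern26}). Can this be done
for Theorem \ref{thm:witness}?
\end{question}

\begin{question}
The number $(N+1)^k$ of rounds is the only reason for asking for more than
polynomial security. Can the logarithmic bound for constructive algorithms be
obtained from signatures with polynomial security?
\end{question}

Our proof does not cover algorithms which may err, since their fault problems
need not be total. We expect that this makes no difference:

\begin{conjecture}
Every randomised polynomial-time algorithm which computes maximal autarkies with
error probability at most $1/3$ needs $\Omega(\log n)$ calls of $\Ozo$ in the
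worst case.
\end{conjecture}

\end{document}
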